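# When Can the EM Algorithm Regroup Clusters? Missing Information and Error Exponents in Grouped Heterogeneous Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the grouped heterogeneous mixture model, clusters share a set of latent distributions and fall into groups with common mixing proportions. The model is fitted by a generalized EM algorithm that treats group memberships as parameters. We ask whether this algorithm can move a wrongly grouped cluster to its proper group. We find the exact exponent of its misclassification rate from starting values near the truth, and show that it is always strictly smaller than the optimal Chernoff exponent. For two close groups, the ratio of the exponents tends to $\{(1-2\kappa)_+/(1-\kappa)\}^2$, where $\kappa$ is the fraction of missing information. Beyond the threshold at which the exponent vanishes, exponentially many wrong groupings are never changed, including groupings with a single error. In a published Poisson design with $m$ clusters, this holds asymptotically for more than $2^{0.99m}$ of the $2^m$ groupings. Yet the same algorithm recovers two groups exactly from a purely random grouping. Changing one step restores the optimal exponent.

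**Key words**: Chernoff information; Discrete parameter; EM algorithm; Finite mixture; Fraction of missing information

## 1 Introduction

Clustered data often call for a different conditional distribution in each cluster. Sugasawa (2021) proposed the grouped heterogeneous mixture model, in which the distribution in cluster $i$ is
$$
\sum_{k=1}^L\pi_{g_ik}h_k(y|x;\phi_k),\qquad i=1,\ldots,m, \tag{1}
$$
with an unknown group membership $g_i\in\{1,\ldots,G\}$. The theory in that paper concerns the global maximizer of the likelihood. Computation uses a generalized EM algorithm whose assignment step resembles *k-means*.

Iterative assignment usually works well from a good start. Lloyd's algorithm reaches the optimal misclassification rate in Gaussian mixtures (Lu and Zhou, 2016), and mean-field iterations do so in block models (Zhang and Zhou, 2020). Dreveton et al. (2024) identified the optimal exponent in general mixtures as the Chernoff information, and showed that Lloyd-type algorithms attain it in several families. Gao and Zhang (2022) developed a general theory of this kind, and remarked that it is unknown whether their guarantee extends to EM algorithms in general. For continuous parameters, missing information slows EM down but does not prevent local convergence (Dempster et al., 1977; Balakrishnan et al., 2017).

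The algorithm for (1) has a feature that these analyses do not cover. It imputes the latent components of a cluster using the cluster's current group, and then selects a group from the imputed values. The imputation favors the current group, and this bias does not diminish as the cluster grows.

In this paper, we determine when the algorithm can overcome the bias. We derive its exact error exponent, with all parameters being updated, and show that it is strictly suboptimal. The exponent vanishes at an explicit value of the fraction of missing information. This value is $1/2$ for two mirror-image groups and tends to $1/2$ for two close groups. Past the threshold, accurate initial groupings are frozen with their errors, although for two groups a random initial grouping succeeds.

It is known in practice that EM over a discrete parameter can stall (e.g. Friedman et al., 2002). The convergence theorem of Joseph (2024) for such algorithms gives stationarity in the continuous parameters. We know of no earlier threshold or error exponent for the effect. The failures found here also differ from the bad local maxima of Jin et al. (2016), since they occur arbitrarily near the truth, at points where moving one cluster would increase the likelihood.

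Section 2 describes the algorithm and relates its assignment step to missing information. Section 3 states the results, Section 4 applies them to examples, and Section 5 discusses their scope. Regularity conditions and proofs are in the Appendix.

## 2 Group Assignment in the Generalized EM Algorithm

### 2.1 The model

Write $v=(x,y)$. We assume that the covariates have the same distribution in all clusters and absorb it into the dominating measure, so that $h_k(v;\phi_k)$ is a density in $v$. These densities are assumed positive. For a probability vector $p$ of length $L$, put
$$
f(v;p,\phi)=\sum_kp_kh_k(v;\phi_k),\qquad w_k(v;p,\phi)=\frac{p_kh_k(v;\phi_k)}{f(v;p,\phi)},\qquad w=(w_1,\ldots,w_L).
$$
At the true value $\phi^0$, we abbreviate $h_k=h_k(\cdot;\phi_k^0)$, $f_p=f(\cdot;p,\phi^0)$ and ${\rm E}_pu=\int uf_p$.

Cluster $i$ consists of $v_{i1},\ldots,v_{in}$ drawn from $f_{q_i}$, and all $N=mn$ observations are independent. Model (1) is correct when $q_i=\pi^0_{g_i^0}$, but some results allow arbitrary $q_i$.

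Let $\mathbb P_iu=n^{-1}\sum_ju(v_{ij})$. With $\gamma=(g_1,\ldots,g_m)$ and $\theta=(\pi_1,\ldots,\pi_G,\phi)$, the log-likelihood is
$$
Q(\gamma,\theta)=n\sum_{i=1}^m\mathbb P_i\log f(\cdot;\pi_{g_i},\phi).
$$
We write $K(\psi,f)=\int\psi\log(\psi/f)$ for the Kullback–Leibler divergence, and use the same symbol for probability vectors. Parameters are compared in the maximum norm, and $d(\gamma,\gamma')$ is the fraction of clusters on which two groupings disagree.

### 2.2 Two algorithms

**Algorithm 1** (Sugasawa, 2021). Given $(\gamma^{(r)},\theta^{(r)})$, let $w_i^{(r)}=w(\cdot;\pi^{(r)}_{g_i^{(r)}},\phi^{(r)})$ and $W_i^{(r)}=\mathbb P_iw_i^{(r)}$.

1. Choose $\phi_k^{(r+1)}$ to maximize $\sum_i\mathbb P_i\{w_{ik}^{(r)}\log h_k(\cdot;\phi_k)\}$.
2. Let $\pi_a^{(r+1)}$ be the average of $W_i^{(r)}$ over $\{i:g_i^{(r)}=a\}$.
3. Choose $g_i^{(r+1)}$ to maximize $\sum_kW_{ik}^{(r)}\log\pi_{ak}^{(r+1)}$ over $a$.

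For comparison, we apply the ECME device of Liu and Rubin (1994) to the last step.

**Algorithm 2.** Keep steps 1 and 2, and choose $g_i^{(r+1)}$ to maximize $\mathbb P_i\log f(\cdot;\pi_a^{(r+1)},\phi^{(r+1)})$ over $a$.

Neither algorithm ever decreases $Q$. Ties may be broken arbitrarily.

### 2.3 Assignment scores and missing information

Suppose that the parameters are at rest with $\phi=\phi^0$. Consider moving cluster $i$ from a group with proportions $p$ to one with proportions $q\neq p$, both having positive entries. The criteria in step 3 of Algorithms 1 and 2 change by $\mathbb P_is_{p,q}$ and $\mathbb P_i\lambda_{p,q}$, respectively, where
$$
s_{p,q}=\sum_kw_k(\cdot;p,\phi^0)\log\frac{q_k}{p_k},\qquad
\lambda_{p,q}=\log\frac{f_q}{f_p}=\log\sum_kw_k(\cdot;p,\phi^0)\frac{q_k}{p_k}.
$$
Both functions are bounded, and ${\rm E}_ps_{p,q}=-K(p,q)$. The strict form of Jensen's inequality gives
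$$
s_{p,q}(v)<\lambda_{p,q}(v)\quad\text{for all }v. \tag{2}
$$

A cluster that really belongs to the second group has ${\rm E}_q\lambda_{p,q}>0$, but ${\rm E}_qs_{p,q}$ can have either sign. Define
$$
c_{kl}=(q_kp_l-q_lp_k)\log\frac{q_kp_l}{q_lp_k}\ge0,\qquad J(p,q)=\sum_{k<l}c_{kl}=K(p,q)+K(q,p),
$$
and
$$
\kappa(p,q)=\frac1{J(p,q)}\sum_{k<l}c_{kl}\int\frac{h_kh_l}{f_p}.
$$
For probability vectors $A,B$ and any vector $\ell$,
$$
\sum_k(A_k-B_k)\ell_k=\sum_{k<l}(A_kB_l-A_lB_k)(\ell_k-\ell_l).
$$
Take $A=w(v;q,\phi^0)$, $B=w(v;p,\phi^0)$ and $\ell_k=\log(q_k/p_k)$. The right side becomes $\sum_{k<l}c_{kl}h_kh_l/(f_pf_q)$, and integration against $f_q$ yields
$$
{\rm E}_qs_{p,q}=K(q,p)-\kappa(p,q)J(p,q). \tag{3}
$$

When $L=2$, the quantity $\kappa$ does not depend on $q$. Since $h_1-f_p=p_2(h_1-h_2)$ and $h_2-f_p=-p_1(h_1-h_2)$, we have
$$
\kappa(p)=1-p_1p_2\int\frac{(h_1-h_2)^2}{f_p},\qquad {\rm E}_qw(\cdot;p,\phi^0)=\kappa(p)p+\{1-\kappa(p)\}q. \tag{4}
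$$
Thus $\kappa(p)$ is the classical fraction of missing information about the mixing proportion. It is also the weight that the imputation gives to the current group. For every $L$, the Cauchy–Schwarz inequality gives
$$
\kappa(p,q)\ge\min_{k<l}\Big(\int\sqrt{h_kh_l}\Big)^2. \tag{5}
$$

## 3 Asymptotic Properties

Throughout, $m,n\to\infty$ with $G\ge2$ and $L\ge2$ fixed. Conditions (C1) and (C2) in the Appendix concern integrability and identifiability. Condition (C3) says that model (1) is correct.

### 3.1 Error exponents

Under (C3), we replace the subscript $\pi_a^0$ by $a$, and write $f_a$, ${\rm E}_a$, $s_{ac}$ and $\lambda_{ac}$. With $\psi$ ranging over densities, define
$$
I_{ab}=\inf\Big\{K(\psi,f_b):\int\psi s_{ac}\le0\ \text{ for all }c\ne a\Big\},\qquad I_{\rm EM}=\min_{a\ne b}I_{ab},
$$
and
$$
I_{\rm opt}=\min_{a\ne b}\Big\{-\min_{0\le t\le1}\log\int f_a^{1-t}f_b^{t}\Big\}.
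$$
No procedure has a minimax misclassification exponent larger than the Chernoff information $I_{\rm opt}$ (Dreveton et al., 2024, Theorem 1).

We call a start *$\varepsilon$-warm* if $d(\gamma^{(0)},\gamma^0)\le\varepsilon$ and $\|\theta^{(0)}-\theta^0\|\le\varepsilon$. Such a start may depend on the data. We call a nonrandom $\gamma^{(0)}$ *mixed* if, for all $a\ne b$, the fraction of clusters with $g_i^0=b$ and $g_i^{(0)}=a$ stays bounded away from zero.

**Theorem 1.** *Assume (C1)–(C3). For every $\eta>0$ there is $\varepsilon>0$ such that each of the following holds with probability tending to one.*

*(i) From every $\varepsilon$-warm start, Algorithm 1 satisfies $d(\gamma^{(r)},\gamma^0)\le e^{-n(I_{\rm EM}-\eta)}$ for all $r\ge G-1$.*

*(ii) If $m\ge e^{n(I_{\rm EM}+\eta)}$, then from an $\varepsilon$-warm start with a given mixed $\gamma^{(0)}$, Algorithm 1 satisfies $d(\gamma^{(r)},\gamma^0)\ge e^{-n(I_{\rm EM}+\eta)}$ for all $r$.*

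*(iii) From every $\varepsilon$-warm start, Algorithm 2 satisfies $d(\gamma^{(r)},\gamma^0)\le e^{-n(I_{\rm opt}-\eta)}$ for all $r\ge1$.*

When $I_{\rm EM}>0$, the critical cluster size for exact recovery from warm mixed starts is therefore $(\log m)/I_{\rm EM}$ for Algorithm 1, against $(\log m)/I_{\rm opt}$ for Algorithm 2. We next compare the exponents.

**Theorem 2.** *Assume (C1)–(C3).*

*(i) It always holds that $I_{\rm EM}<I_{\rm opt}$.*

*(ii) $I_{\rm EM}=0$ if and only if, for some $a\ne b$, ${\rm E}_bs_{ac}\le0$ for all $c\ne a$. For $G=2$, this means that*
$$
\kappa(\pi_a^0,\pi_b^0)\ge\frac{K(\pi_b^0,\pi_a^0)}{K(\pi_b^0,\pi_a^0)+K(\pi_a^0,\pi_b^0)}\quad\text{for }(a,b)=(1,2)\text{ or }(2,1). \tag{6}
$$

*(iii) Let $G=2$, $\pi_1^0=p$ and $\pi_2^0=p+\varepsilon\nu$, where $\nu\neq0$ and $\sum_k\nu_k=0$. Let*
$$
\kappa=1-\frac{\int(\sum_k\nu_kh_k)^2/f_p}{\sum_k\nu_k^2/p_k}
$$
*be the fraction of missing information in direction $\nu$. Then*
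$$
\lim_{\varepsilon\to0}\frac{I_{\rm EM}}{I_{\rm opt}}=\left\{\frac{(1-2\kappa)_+}{1-\kappa}\right\}^2 .
$$

For two close groups with $\kappa=1/3$, Algorithm 1 thus needs about four times as many observations per cluster as Algorithm 2.

The initial errors in Theorem 1(ii) are unrelated to the data. The loss persists when the initial grouping thresholds a cluster average, unless that average is already the likelihood ratio statistic.

**Theorem 3.** *Assume (C1)–(C3) with $G=2$. Let $u$ be bounded with ${\rm E}_1u<0<{\rm E}_2u$, and set $g_i^{(0)}=2$ if $\mathbb P_iu>0$ and $g_i^{(0)}=1$ otherwise. Suppose that $u$ is not almost everywhere a positive multiple of $\log(f_2/f_1)$. Then there are $I'<I_{\rm opt}$ and $\varepsilon>0$ with the following property. If $m\ge e^{nI'}$ and $\|\theta^{(0)}-\theta^0\|\le\varepsilon$, then with probability tending to one Algorithm 1 satisfies $d(\gamma^{(r)},\gamma^0)\ge e^{-nI'}$ for all $r$.*

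### 3.2 Groupings that never change

We now allow arbitrary $q_i$ and assume $\log m=o(n)$. This includes the polynomial growth considered by Sugasawa (2021).

For a grouping $\gamma$, let $p_a$ be the average of $q_i$ over its $a$th group, and put $\theta_\gamma=(p_1,\ldots,p_G,\phi^0)$. Because $f_q$ is linear in $q$, this value maximizes the expected log-likelihood with $\gamma$ held fixed. We say that $\gamma$ is

- *$\rho$-regular* if every group has at least $\rho m$ members and all $p_{ak}\ge\rho$;
- *$\rho$-stable* if, in addition, ${\rm E}_{q_i}s_{p_{g_i},p_c}\le-\rho$ for all $i$ and all $c\ne g_i$;
- an *$\varepsilon$-trap* if every run of Algorithm 1 with $\gamma^{(0)}=\gamma$ and $\|\theta^{(0)}-\theta_\gamma\|\le\varepsilon$ has $\gamma^{(r)}=\gamma$ for all $r$.

**Theorem 4.** *Assume (C1), (C2) and $\log m=o(n)$. For every $\rho>0$ there is $\varepsilon>0$ such that, with probability tending to one, all $\rho$-stable groupings are $\varepsilon$-traps. On the same event, if $\gamma$ is $\rho$-regular and ${\rm E}_{q_i}s_{p_{g_i},p_c}\ge\rho$ for some $c$, then cluster $i$ moves in the first iteration of every such run.*

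The statement is simultaneous in $\gamma$, so it applies however the initial grouping was computed from the data.

**Corollary 1.** *Under the assumptions of Theorem 4, there are $\beta,\varepsilon>0$ such that the following hold with probability tending to one.*

*(i) Assume (C3), and suppose that for some $a\ne b$ we have ${\rm E}_bs_{ac}<0$ for all $c\ne a$. Move any set of at most $\beta m$ clusters from true group $b$ to group $a$. Algorithm 1, started at this grouping and at the true value $\theta^0$, corrects none of them.*

*(ii) Suppose that the $q_i$ are drawn independently from a distribution with a positive density on the open simplex. Then there are at least $e^{\beta m}$ $\varepsilon$-traps, however small the fraction of missing information is.*

### 3.3 Random initial groupings

Let $G=2$, let $\alpha_1,\alpha_2$ be the limiting shares of the true groups, and put $\bar\pi=\alpha_1\pi_1^0+\alpha_2\pi_2^0$. An ordinary mixture fitted to the pooled data estimates $(\bar\pi,\phi^0)$.

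**Theorem 5.** *Assume (C1)–(C3), $G=2$ and $\log m=o(n)$. Let $\theta^{(0)}$ be computed from the data, satisfy $\pi_1^{(0)}=\pi_2^{(0)}$, and converge in probability to $\bar\theta=(\bar\pi,\bar\pi,\phi^0)$. Choose the $g_i^{(0)}$ by independent fair coin tosses. Then, with probability tending to one, Algorithm 1 gives the true partition at every iteration $r\ge1$.*

This result needs no condition on the missing information.

## 4 Examples

### 4.1 Two mirror-image groups

Let $G=L=2$, with groups of equal size and proportions $(\pi_*,1-\pi_*)$ and $(1-\pi_*,\pi_*)$, where $0<\pi_*<1/2$. The right side of (6) is then exactly $1/2$.

Consider a grouping that mislabels a fraction $\beta<1/2$ of each true group. Its group averages have first entries $z=\pi_*+\beta(1-2\pi_*)$ and $1-z$. By (4), correctly labeled clusters have a negative expected score for moving. A wrongly labeled cluster in group $a$ has expected score
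$$
(1-2\pi_*)\{1-2(1-\beta)\kappa(p_a)\}\log\frac{1-z}{z}.
$$
The grouping is therefore stable exactly when
$$
(1-\beta)\,\kappa(p_a)>\tfrac12,\qquad a=1,2. \tag{7}
$$
In words, the algorithm freezes when the accuracy of the grouping times the fraction of missing information exceeds one half.

By Fatou's lemma, $\kappa(\pi_a^0)\to1$ as $\pi_*\to0$. Hence Corollary 1(i) applies to all sufficiently pure groups, however far apart the two fixed latent distributions are.

### 4.2 Count response

Scenario (II) in Section 4.2 of Sugasawa (2021) has $\pi_*=0.1$ and Poisson components with rates $e^{-T}$ and $e^{T}$, where
$$
T=0.25-0.5x_1+0.25x_2,\qquad x_1\sim U(-0.2,0.8),\qquad x_2\sim{\rm Bernoulli}(1/2).
$$
We take the covariates independent and the two groups of equal size. Then $|T|\le0.6$ and ${\rm E}T^2<0.0871$. Also, $\cosh T-1\le0.516T^2$ on this range. By (5) and Jensen's inequality,
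$$
\kappa(p)\ge\big\{{\rm E}\exp(1-\cosh T)\big\}^2\ge\exp(-1.032\times0.0871)>0.91\quad\text{for all }p.
$$
Thus $I_{\rm EM}=0$, and (7) holds uniformly for $\beta\le0.45$. The binary entropy of $0.45$ exceeds $0.992$ bits. By Theorem 4 and Stirling's formula, if $\log m=o(n)$, then more than $2^{0.99m}$ groupings are traps with probability tending to one. Theorem 5 shows that coin tossing nevertheless succeeds in this design.

Scenario (I) of that study, with Beta(2,1) proportions, is covered by Corollary 1(ii).

### 4.3 Continuous response

For normal components with means $\mu_k$ and common variance $\sigma^2$, bound (5) reads
$$
\kappa\ge\min_{k<l}\exp\{-(\mu_k-\mu_l)^2/(4\sigma^2)\}.
$$
This exceeds $1/2$ when the means lie in an interval of length $1.66\sigma$. The two thresholds in (6) sum to one. For $G=2$, Corollary 1(i) therefore applies to such components for every $L$ and every pair of distinct, positive mixing proportions.

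## 5 Discussion

These results concern the algorithm and do not conflict with consistency of the global maximizer. They show that a grouping which the algorithm leaves unchanged may be far from that maximizer. We recommend Algorithm 2, whose assignment step costs $O(NGL)$ operations and has no tuning parameter.

Two other modifications do not help. The structured grouping penalty of Sugasawa (2021) leaves the traps of Theorem 4 intact if the total penalty weight on each cluster is $o(n)$, because the unpenalized margins are of order $n$. Sampling the latent components is also ineffective. Fix the parameters at $\theta^0$, and consider the Gibbs sampler that alternates between component indicators $z_{ij}$ and memberships, with a uniform prior on the latter. For $t\in[0,1]$, Hoeffding's lemma bounds the probability of a move from $a$ to $c$ by
$$
{\rm E}_z\prod_j\big(\pi^0_{cz_{ij}}/\pi^0_{az_{ij}}\big)^t\le\exp\{n(t\,\mathbb P_is_{ac}+Ct^2)\}.
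$$
A cluster whose scores are all below a negative constant thus stays for a time exponential in $n$. Variational algorithms for shared-atoms models (D'Angelo and Denti, 2024) use related updates, but we have not analyzed them.

We assumed equal cluster sizes, a common covariate distribution and positive latent densities. The last assumption excludes a zero-inflation component. Theorems 3 and 5 are proved only for two groups.

# Appendix

## A1 Regularity conditions and lemmas

**(C1)** Each $\phi_k$ ranges over a compact set, on which $h_k(v;\cdot)$ is positive and continuous. The envelope $H(v)=\max_k\sup_{\phi_k}|\log h_k(v;\phi_k)|$ satisfies $\sum_k\int e^{tH}h_k<\infty$ for some $t>0$.

**(C2)** If $h_k(\cdot;\phi_k)=h_k$ almost everywhere, then $\phi_k=\phi_k^0$. There is also a neighborhood $\mathcal N$ of $\phi^0$ such that, if $p$ has positive entries, $\phi\in\mathcal N$ and $f(\cdot;p',\phi)=f_p$ almost everywhere, then $(p',\phi)=(p,\phi^0)$.

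**(C3)** We have $q_i=\pi^0_{g_i^0}$, where $\pi^0_1,\ldots,\pi^0_G$ are distinct and have positive entries. The share of true group $a$ tends to $\alpha_a>0$.

Condition (C2) is a local form of identifiability, and it implies that the $h_k$ are linearly independent.

Condition (C1) holds for normal and Poisson regressions with bounded covariates and compact parameter sets that exclude zero variance. Indeed, $H\le C(1+y^2)$ in the normal case, and $H\le C(1+y)$ in the Poisson case once $1/y!$ is absorbed into the measure.

In Section 4, (C2) follows from the identifiability of finite normal and Poisson mixtures. In the Poisson design, the two true rates are uniformly separated on $\{x_1\le0.4\}$. Nearby parameters cannot exchange them there, and the rates on that set determine the coefficients.

Let $\mathcal U$ consist of the functions $\log f(\cdot;p,\phi)$, $w_k(\cdot;p,\phi)$ and $w_k(\cdot;p,\phi)\log h_k(\cdot;\phi'_k)$, with $p$ in the closed simplex. Put $Z_i=\sup_{u\in\mathcal U}|\mathbb P_iu-{\rm E}_{q_i}u|$.

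**Lemma A1.** *We have $m^{-1}\sum_iZ_i\to0$ in probability. If $\log m=o(n)$, then $\max_iZ_i\to0$ in probability. Both statements remain true if finitely many functions bounded by a multiple of $1+H$ are added to $\mathcal U$.*

*Proof.* The class is continuous in a compact parameter and is dominated by a multiple of $1+H$. For each $\tau>0$, it is therefore covered by finitely many brackets of size $\tau$ in $L^1(\sum_kh_k)$, with endpoints dominated in the same way (van der Vaart, 1998, Example 19.8).

The endpoints are sub-exponential under $f_q$, uniformly in $q$. Bernstein's inequality gives ${\rm P}(Z_i>2\tau)\le C_\tau e^{-c_\tau n}$. Since ${\rm E}Z_i^2$ is bounded, ${\rm E}Z_i\to0$ uniformly in $i$. Markov's inequality and the union bound give the two claims. ∎

Call the change in the criterion of step 3 caused by a move from $a$ to $c$ the *gain* of the move. In Algorithms 1 and 2, the gain is the $\mathbb P_i$-average of
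$$
\sum_kw_k(\cdot;\pi_a^{(r)},\phi^{(r)})\log\frac{\pi_{ck}^{(r+1)}}{\pi_{ak}^{(r+1)}}
\qquad\text{and}\qquad
\log\frac{f(\cdot;\pi_c^{(r+1)},\phi^{(r+1)})}{f(\cdot;\pi_a^{(r+1)},\phi^{(r+1)})},
$$
respectively.

Fix $\rho>0$ and $\delta\le\rho/2$. Let $D_\delta(v)$ be the supremum of the absolute differences at $v$ between these two functions and $s_{p_a,p_c}$ and $\lambda_{p_a,p_c}$, respectively. The supremum is over $a$ and $c$, all $p_1,\ldots,p_G$ with entries at least $\rho$, and all values of $\theta^{(r)},\theta^{(r+1)}$ within $\delta$ of $(p_1,\ldots,p_G,\phi^0)$. The function $D_\delta$ is nonrandom.

**Lemma A2.** *For all $\tau,A>0$ and all sufficiently small $\delta$, we have ${\rm P}(\mathbb P_iD_\delta>\tau)\le e^{-An}$ for every $i$ and $n$.*

*Proof.* The functions $D_\delta$ are uniformly bounded. By uniform continuity in the parameters, they tend to zero pointwise as $\delta\to0$. Put $t=(A+1)/\tau$. Bounded convergence gives $\max_k\int e^{tD_\delta}h_k\le e$ for small $\delta$. Markov's inequality then bounds the probability by $e^{-nt\tau+n}=e^{-An}$. ∎

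The next lemma adapts the capture argument for monotone algorithms (Bertsekas, 1999).

**Lemma A3.** *Let $\rho,\delta>0$. For all sufficiently small $\varepsilon$, the following holds on the event $\{m^{-1}\sum_iZ_i\le\varepsilon\}$, for either algorithm and every $\rho$-regular $\gamma$. If $\|\theta^{(0)}-\theta_\gamma\|\le\varepsilon$ and $d(\gamma^{(t)},\gamma)\le2\varepsilon$ for all $t\le r$, then $\|\theta^{(t)}-\theta_\gamma\|\le\delta$ for all $t\le r+1$.*

*Proof.* Shrink $\delta$ so that the closed $\delta$-ball around $\phi^0$ lies in $\mathcal N$. In this proof, $\alpha_a$ denotes the share of group $a$ in $\gamma$. The collection $(\alpha_a,p_a)_{a\le G}$ lies in a compact set depending only on $\rho$, and all choices below are uniform over this set. Define
$$
M(\theta)=\sum_a\alpha_a{\rm E}_{p_a}\log f(\cdot;\pi_a,\phi).
$$

Let the current state be $(\gamma',\theta)$ with $d(\gamma',\gamma)\le2\varepsilon$. Replace each $\mathbb P_i$ by ${\rm E}_{q_i}$, then replace $\gamma'$ by $\gamma$, and use linearity in $q_i$. This shows that the following hold with uniform errors at most $C\varepsilon$:

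- $Q(\gamma',\theta)/N$ equals $M(\theta)$;
- the updated $\pi_a$ equals ${\rm E}_{p_a}w(\cdot;\pi_a,\phi)$;
- the objective in step 1 at $\phi_k'$, divided by $m$, equals $\sum_a\alpha_a{\rm E}_{p_a}\{w_k(\cdot;\pi_a,\phi)\log h_k(\cdot;\phi_k')\}$.

At $\theta=\theta_\gamma$, the second expression is $p_a$. The third is $(\sum_a\alpha_ap_{ak})\int h_k\log h_k(\cdot;\phi_k')$, whose unique maximizer is $\phi_k^0$ by (C2). By continuity and compactness, there is $\delta'\in(0,\delta)$ such that, if $\varepsilon\le\delta'$ and $\|\theta-\theta_\gamma\|\le\delta'$, then the updated parameter is within $\delta$ of $\theta_\gamma$.

Next,
$$
M(\theta_\gamma)-M(\theta)=\sum_a\alpha_aK\{f_{p_a},f(\cdot;\pi_a,\phi)\}.
$$
By (C2) and compactness, this is at least some $\Delta>0$ on the shell $\delta'\le\|\theta-\theta_\gamma\|\le\delta$. For small $\varepsilon$, monotonicity of $Q$ gives
$$
M(\theta^{(t)})\ge M(\theta^{(0)})-2C\varepsilon>M(\theta_\gamma)-\Delta,\qquad t\le r.
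$$
These iterates can neither lie in the shell nor jump across it. They remain in the $\delta'$-ball, and $\theta^{(r+1)}$ lies in the $\delta$-ball. ∎

We also use two consequences of Sanov's theorem (Dembo and Zeitouni, 1998, Theorem 6.2.10). Let $u_1,\ldots,u_J$ be bounded and measurable, and let cluster $i$ have density $f_b$. Then
$$
\limsup_n\frac1n\log{\rm P}(\mathbb P_iu_l\le0\ \forall l)\le-\inf\Big\{K(\psi,f_b):\int\psi u_l\le0\ \forall l\Big\}. \tag{A1}
$$
For every density $\psi$ with $\int\psi u_l<0$ for all $l$,
$$
\liminf_n\frac1n\log{\rm P}(\mathbb P_iu_l<0\ \forall l)\ge-K(\psi,f_b). \tag{A2}
$$

## A2 Proof of Theorem 1

Define $I_{ab}(\tau)$ like $I_{ab}$, but with the constraints $\int\psi s_{ac}\le\tau$. This function is convex in $\tau$. It is finite near zero, because $\psi=f_a$ satisfies the original constraints strictly. Hence it is continuous at zero.

Choose $\tau\in(0,\eta/4)$ such that $|I_{ab}(\pm2\tau)-I_{ab}|<\eta/4$ and $2\tau<K(f_b,f_a)$ for all $a\ne b$. Choose $\rho$ so that $\gamma^0$ is eventually $\rho$-regular, and note that $\theta_{\gamma^0}=\theta^0$. Take $\delta$ from Lemma A2 with $A=I_{\rm EM}+I_{\rm opt}+\eta$, and take $\varepsilon$ from Lemma A3.

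We first control the parameters. By the law of large numbers and Markov's inequality, with probability tending to one all but $\varepsilon m$ clusters satisfy
$$
\mathbb P_iD_\delta\le\tau,\qquad \mathbb P_i\lambda_{g_i^0c}<-\tau\quad\text{for all }c\ne g_i^0 .
$$
By (2), such a cluster keeps a correct label in either algorithm as long as the parameters stay within $\delta$ of $\theta^0$. For that long, at most $2\varepsilon m$ labels are wrong. Lemmas A1 and A3 and induction on $r$ now give, for all $\varepsilon$-warm starts simultaneously,
$$
\|\theta^{(r)}-\theta^0\|\le\delta\quad\text{for all }r. \tag{A3}
$$

Say that cluster $i$ is *held at $a$* if $\mathbb P_iD_\delta\le\tau$ and $\mathbb P_is_{ac}<-\tau$ for all $c\ne a$. This event depends only on the data of cluster $i$. Under (A3), Algorithm 1 never moves such a cluster out of group $a$.

*(i)* Call a cluster of true group $b$ *good* if $\mathbb P_iD_\delta\le\tau$ and, for each $a\ne b$, some $c\neq a$ has $\mathbb P_is_{ac}>2\tau$. Put $\Lambda_a=\mathbb P_i\log f_a$.

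For a good cluster, (2) shows that each $a\ne b$ has some $c$ with $\Lambda_c>\Lambda_a+2\tau$. The maximizer of $\Lambda$ must then be $b$, and $\Lambda_b>\Lambda_a+2\tau$ for all $a\ne b$. By (2) again, the cluster is held at $b$.

If its current label is $a\ne b$, some move has gain greater than $\tau$. The chosen label $c$ then has $\mathbb P_is_{ac}>0$, so $\Lambda_c>\Lambda_a$. The cluster therefore reaches $b$ within $G-1$ iterations and stays there.

By (A1) and Lemma A2, a cluster fails to be good with probability at most $e^{-n(I_{\rm EM}-\eta/2)}$ for large $n$. Markov's inequality proves (i).

*(ii)* Let $(a,b)$ attain $I_{\rm EM}$. Apply (A2) with a density that nearly attains $I_{ab}(-2\tau)$, and subtract the probability in Lemma A2. For large $n$, a cluster of true group $b$ is held at $a$ with probability at least $e^{-n(I_{\rm EM}+\eta/2)}$.

Among the clusters with $g_i^0=b$ and $g_i^{(0)}=a$, the number held at $a$ is binomial. Its mean is at least a constant times $me^{-n(I_{\rm EM}+\eta/2)}$, which tends to infinity. The number exceeds half its mean with probability tending to one, and none of these clusters is ever corrected.

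*(iii)* Under (A3), Algorithm 2 assigns a cluster to its true group $b$ whenever $\mathbb P_iD_\delta\le\tau$ and $\mathbb P_i\lambda_{ab}>\tau$ for all $a\ne b$. Markov's inequality gives
$$
{\rm P}(\mathbb P_i\lambda_{ab}\le\tau)\le\min_{0\le t\le1}e^{nt\tau}\Big(\int f_a^tf_b^{1-t}\Big)^n\le e^{-n(I_{\rm opt}-\tau)}.
$$
We conclude as in (i). ∎

## A3 Proof of Theorem 2

*(i)* Let $(a,b)$ and $t$ attain $I_{\rm opt}$. Since $f_a\ne f_b$, we have $I_{\rm opt}>0$ and $0<t<1$. Define the density
$$
\psi^*=e^{I_{\rm opt}}f_a^{1-t}f_b^t .
$$
The first-order condition in $t$ is $\int\psi^*\lambda_{ab}=0$. It follows that $K(\psi^*,f_a)=K(\psi^*,f_b)=I_{\rm opt}$.

For $c\ne b$, let $t'\in(0,1)$ be the minimizer for the pair $(c,b)$. By Jensen's inequality,
$$
(1-t')K(\psi^*,f_c)+t'K(\psi^*,f_b)\ge-\log\int f_c^{1-t'}f_b^{t'}\ge I_{\rm opt}.
$$
Hence $K(\psi^*,f_c)\ge I_{\rm opt}$ for every $c$. By (2),
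$$
\int\psi^*s_{ac}<\int\psi^*\lambda_{ac}=K(\psi^*,f_a)-K(\psi^*,f_c)\le0,\qquad c\ne a. \tag{A4}
$$
For small $\varepsilon>0$, the density $(1-\varepsilon)\psi^*+\varepsilon f_b$ still satisfies the constraints defining $I_{ab}$. Convexity of $K$ gives $I_{ab}\le(1-\varepsilon)I_{\rm opt}$.

*(ii)* The scores are bounded. By Pinsker's inequality, $I_{ab}=0$ holds exactly when $f_b$ itself satisfies the constraints. Identity (3) then gives (6).

*(iii)* Let $U=\sum_k\nu_kh_k/f_p$, which is bounded. Put $i_o={\rm E}_pU^2>0$ and $i_c=\sum_k\nu_k^2/p_k$. Then $f_2=(1+\varepsilon U)f_1$, and $s_{12}=\varepsilon U+O(\varepsilon^2)$ uniformly in $v$. Therefore
$$
{\rm E}_2s_{12}=-K(\pi_1^0,\pi_2^0)+\varepsilon{\rm E}_1(Us_{12})=\varepsilon^2(i_o-i_c/2)+O(\varepsilon^3).
$$
With one constraint, the rate has Cramér's form $I_{12}=-\inf_{t\ge0}\log{\rm E}_2e^{-ts_{12}}$. Locally uniformly in $t$,
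$$
\varepsilon^{-2}\log{\rm E}_2e^{-ts_{12}}\to-t(i_o-i_c/2)+t^2i_o/2.
$$
These functions are convex and the limit is coercive, so their infima converge. Thus
$$
\varepsilon^{-2}I_{12}\to\frac{(i_o-i_c/2)_+^2}{2i_o}.
$$
The same calculation with $s_{21}=-\varepsilon U+O(\varepsilon^2)$ gives the same limit for $I_{21}$. Applied to $\lambda_{12}$, whose mean under $f_2$ is $\varepsilon^2i_o/2+O(\varepsilon^3)$, it gives $\varepsilon^{-2}I_{\rm opt}\to i_o/8$. Substituting $i_o=(1-\kappa)i_c$ completes the proof. ∎

## A4 Proof of Theorem 3

Take $\psi^*$ and $t$ as in Section A3, with $(a,b)=(1,2)$. After exchanging the groups and changing the sign of $u$ if necessary, we may assume $\int\psi^*u\le0$.

If this inequality is strict, put $\chi=\lambda_{12}$. Otherwise put $\chi=\lambda_{12}/\|\lambda_{12}\|_2-u/\|u\|_2$, with norms in $L^2(\psi^*)$. In both cases $\chi$ is bounded, $\int\psi^*\chi=0$ and $\int\psi^*\chi\lambda_{12}>0$. In the second case we also have $\int\psi^*\chi u<0$. There, both strict inequalities follow from the Cauchy–Schwarz inequality, because $u$ is not a positive multiple of $\lambda_{12}$.

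Let $\psi=\psi^*(1+z\chi)$. Since $\log(\psi^*/f_2)=I_{\rm opt}-(1-t)\lambda_{12}$, the derivative of $K(\psi,f_2)$ at $z=0$ is $-(1-t)\int\psi^*\chi\lambda_{12}<0$. Together with (A4), this gives, for small $z>0$,
$$
K(\psi,f_2)<I_{\rm opt},\qquad\int\psi u<0,\qquad\int\psi s_{12}<0 .
$$

Fix $I'$ strictly between $K(\psi,f_2)$ and $I_{\rm opt}$. Choose the constants as in Section A2, with $\tau$ so small that $\int\psi s_{12}<-\tau$. By the law of large numbers, the start is $\varepsilon$-warm with probability tending to one, so (A3) holds.

By (A2) and Lemma A2, a cluster of true group 2 both starts in group 1 and is held there with probability at least $\exp\{-nK(\psi,f_2)-o(n)\}$. These events are independent across clusters. The binomial argument for Theorem 1(ii) finishes the proof. ∎

## A5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Take $\delta$ from Lemma A2 with $\tau=\rho/3$ and $A=1$, and take $\varepsilon$ from Lemma A3. With probability tending to one,
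$$
\max_i\mathbb P_iD_\delta\le\rho/3,\qquad \max_iZ_i\le\varepsilon,\qquad L\log(1/\rho)\max_iZ_i\le\rho/3 .
$$
On this event, let $\gamma$ be any $\rho$-regular grouping. While the parameters are within $\delta$ of $\theta_\gamma$, the gain from moving cluster $i$ from $g_i$ to $c$ differs from ${\rm E}_{q_i}s_{p_{g_i},p_c}$ by at most $2\rho/3$.

If $\gamma$ is $\rho$-stable, all these gains are at most $-\rho/3$. Lemma A3 and induction give $\gamma^{(r)}=\gamma$ for all $r$. In the converse case, Lemma A3 with $r=0$ shows that cluster $i$ has a move with gain at least $\rho/3$. ∎

*Proof of Corollary 1.* (i) At $\theta^0$, every correctly labeled cluster has strictly negative expected scores, and so does every moved cluster by assumption. The moves change the group averages by $O(\beta)$. For small $\beta$, all these groupings are therefore $\rho$-stable, with $\rho$ not depending on $\beta$. Reducing $\beta$ further ensures $\|\theta^0-\theta_\gamma\|\le\varepsilon$, and Theorem 4 applies.

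(ii) Let $F$ be the distribution of the $q_i$. By compactness, some $p_1,\ldots,p_G$ minimize $\int\min_aK(f_q,f_{p_a})\,dF(q)$. They are distinct, since replacing a duplicate by a new point would reduce the integral.

For $a\neq c$, the affine function $q\mapsto{\rm E}_q\lambda_{p_a,p_c}$ is negative at $p_a$ and positive at $p_c$. Hence the cells
$$
V_a=\Big\{q:\max_{c\ne a}{\rm E}_q\lambda_{p_a,p_c}\le0\Big\}
$$
cover the simplex, have positive probability and overlap only in null sets.

Let $\bar q_a$ be the mean of $F$ on $V_a$. Up to a constant, $\int_{V_a}K(f_q,f_p)\,dF(q)$ equals $F(V_a)K(f_{\bar q_a},f_p)$. Optimality forces $p_a=\bar q_a$, which has positive entries.

By (2),
$$
\Delta=\min_{a\ne c}\min_k\int h_k(\lambda_{p_a,p_c}-s_{p_a,p_c})>0 .
$$
Thus ${\rm E}_qs_{p_a,p_c}\le-\Delta$ for $q\in V_a$ and $c\neq a$. The set
$$
B=\Big\{q:0<\max_{c\ne1}{\rm E}_q\lambda_{p_1,p_c}<\Delta/2\Big\}
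$$
is open, disjoint from $V_1$, and nonempty by the intermediate value theorem. On $B$ we have ${\rm E}_qs_{p_1,p_c}\le-\Delta/2$ for $c\ne1$.

Group the clusters by their cells. Fix $\lfloor\beta'm\rfloor$ clusters with $q_i\in B$, where $\beta'<F(B)$ is small, and move any subset of them to group 1. The group averages are within $O(\beta')+o_p(1)$ of the $p_a$. With probability tending to one, all $2^{\lfloor\beta'm\rfloor}$ resulting groupings are $\rho$-stable for a fixed $\rho$. The bounds in Theorem 4 are uniform in the $q_i$, so it applies conditionally on them. ∎

## A6 Proof of Theorem 5

Put $\omega_b={\rm E}_bw(\cdot;\bar\pi,\phi^0)$. These vectors have positive entries, and $\alpha_1\omega_1+\alpha_2\omega_2=\bar\pi$. They are distinct because
$$
\sum_k\frac{(\omega_{2k}-\omega_{1k})(\pi_{2k}^0-\pi_{1k}^0)}{\bar\pi_k}=\int\frac{(f_2-f_1)^2}{f_{\bar\pi}}>0 .
$$

*The first iteration.* Since $\pi_1^{(0)}=\pi_2^{(0)}$, the vectors $W_i=W_i^{(0)}$ do not depend on the coins. By Lemma A1, $\max_i\|W_i-\omega_{g_i^0}\|=o_p(1)$. Let $\bar W$ be their mean. Put $\xi_i=-\alpha_2$ in true group 1 and $\xi_i=\alpha_1$ in true group 2. Uniformly in $i$,
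$$
W_i-\bar W=\xi_i(\omega_2-\omega_1)+o_p(1).
$$
Let $\sigma_i=1$ if $g_i^{(0)}=2$, and $\sigma_i=-1$ otherwise. Computing the variance of the remainder conditionally on the data gives
$$
m^{-1/2}\sum_i\sigma_i(W_i-\bar W)=\zeta(\omega_2-\omega_1)+o_p(1),
$$
where $\zeta=m^{-1/2}\sum_i\sigma_i\xi_i$ converges in distribution to $N(0,\alpha_1\alpha_2)$.

Each initial group has $m/2+o_p(m)$ members. Hence both $\pi_a^{(1)}$ tend to $\bar\pi$, and
$$
\pi_2^{(1)}-\pi_1^{(1)}=2m^{-1/2}\{\zeta(\omega_2-\omega_1)+o_p(1)\}.
$$
Expanding the logarithm, we obtain uniformly in $i$
$$
\begin{aligned}
\sum_kW_{ik}\log\frac{\pi_{2k}^{(1)}}{\pi_{1k}^{(1)}}
&=\sum_k\frac{(W_{ik}-\pi_{1k}^{(1)})(\pi_{2k}^{(1)}-\pi_{1k}^{(1)})}{\pi_{1k}^{(1)}}+O_p(m^{-1})\\
&=\frac2{\sqrt m}\Big\{\zeta\xi_i\sum_k\frac{(\omega_{2k}-\omega_{1k})^2}{\bar\pi_k}+o_p(1)\Big\}.
\end{aligned}
$$
The limit law of $\zeta$ has no atom at zero. With probability tending to one, the signs therefore separate the two true groups. Rename the labels so that $\gamma^{(1)}=\gamma^0$.

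*Separation of the proportions.* From now on, let $\theta^{(r)}$ denote the sequence obtained from $\theta^{(1)}$ by steps 1 and 2 with the grouping held at $\gamma^0$. It suffices to show that step 3 always returns $\gamma^0$ along this sequence.

In the first iteration, the objective in step 1, divided by $m$, converges uniformly to $\bar\pi_k\int h_k\log h_k(\cdot;\phi_k)$. Hence $\theta^{(1)}\to\bar\theta$ in probability. Repeating the argument gives $\theta^{(2)}\to(\omega_1,\omega_2,\phi^0)$.

Let $M(\theta)=\sum_b\alpha_b{\rm E}_b\log f(\cdot;\pi_b,\phi)$. By (2),
$$
M(\omega_1,\omega_2,\phi^0)-M(\bar\theta)\ge\sum_b\alpha_b{\rm E}_bs_{\bar\pi,\omega_b}=\sum_b\alpha_bK(\omega_b,\bar\pi)=:2\Delta>0 .
$$
By monotonicity of EM and Lemma A1, with probability tending to one $M(\theta^{(r)})\ge M(\bar\theta)+\Delta$ for all $r\ge2$. On the set $\{\pi_1=\pi_2\}$, however,
$$
M(\theta)={\rm E}_{\bar\pi}\log f(\cdot;\pi_1,\phi)\le M(\bar\theta).
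$$
Compactness yields a constant $c_1>0$ such that
$$
\|\pi_1^{(r)}-\pi_2^{(r)}\|\ge c_1\quad\text{for all }r\ge2. \tag{A5}
$$

*Later assignments.* Let $r\ge1$ and $g_i^0=b$, and write $W_i=W_i^{(r)}$. Step 3 minimizes $K(W_i,\pi_a^{(r+1)})$ over $a$. By Lemma A1,
$$
\|W_i-\pi_b^{(r+1)}\|=o_p(1)\quad\text{uniformly in }i\text{ and }r. \tag{A6}
$$
By (A5), (A6) and Pinsker's inequality, the divergence for $a\ne b$ is bounded away from zero. It remains to show that $K(W_i,\pi_b^{(r+1)})=o_p(1)$ uniformly, even if the proportions approach the boundary.

Put $R_k=h_k(\cdot;\phi_k^{(r)})/f(\cdot;\pi_b^{(r)},\phi^{(r)})$, so that $e^{-2H}\le R_k\le e^{2H}$ and $W_{ik}=\pi_{bk}^{(r)}\mathbb P_iR_k$. By Lemma A1, there is $c_0\in(0,1)$ such that $\min_i\mathbb P_ie^{-2H}\ge c_0$ with probability tending to one. On this event, $\pi_{bk}^{(r+1)}\ge c_0\pi_{bk}^{(r)}$.

Let $H'=2H+\log(1/c_0)$. For any $B>0$, convexity of $z\log(z/c_0)$ gives
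$$
W_{ik}\log\frac{W_{ik}}{\pi_{bk}^{(r+1)}}
\le\pi_{bk}^{(r)}\,\mathbb P_i\Big(R_k\log\frac{R_k}{c_0}\Big)
\le BW_{ik}+\mathbb P_i\{H'\,{\rm I}(H'>B)\}.
$$
Given $\tau>0$, Lemma A1 lets us choose $B$ so that the last term is at most $\tau$ for all $i$, with probability tending to one. Each coordinate with $W_{ik}\le\tau/B$ then contributes at most $2\tau$ to the divergence. The other coordinates contribute $o_p(1)$ by (A6). Thus $K(W_i,\pi_b^{(r+1)})\le2L\tau+o_p(1)$ uniformly. Since $\tau$ is arbitrary, the proof is complete. ∎
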